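# A CHANGE OF KERNEL SUFFICES: BAYES CONSISTENCY OF THE STRUCTURED SVM FOR EVERY FINITE LOSS ON INPUTS WITH A DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L$ be a loss on a finite output set, zero on the diagonal and positive off it. The structured-SVM surrogate is rarely Fisher consistent for $L$. Nowak-Vila, Rudi and Bach showed that a symmetric $L$ must be a modular metric, and recent counterexamples, one of them on $K_{3,3}$, show that modularity is not enough. These results concern minimisers of a conditional risk. They do not decide whether the trained kernel machine can reach the Bayes risk.

We prove that it can, for every $L$. For each finite regularisation constant there are smooth universal kernels on $[0,1]^d$, depending on the sample size but not on the data, under which the unmodified structured SVM with the argmax decoder is Bayes consistent whenever the inputs have a density. With at least three outputs, the same holds for every convex Lipschitz margin surrogate, including slack rescaling and the log-loss. For losses of negative type, which include Hamming, Kendall and tree distances, we give one fixed, discontinuous kernel under which the machine with offset has a closed-form solution and is consistent for every atomless input distribution. Three obstructions limit these results. On $K_{3,3}$, a point-mass input defeats every kernel, and the usual product kernels fail even with a density. On one three-point metric, no single continuous kernel works at a fixed finite regularisation constant.

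## 1. INTRODUCTION

1.1. **The machine and the consistency question.** Let $\mathcal Y$ be a set of $k\ge2$ outputs. A *loss* is a matrix $L$ with $L(y,y)=0$ and $L(y,z)>0$ for $y\ne z$, where $y$ is the true output and $z$ the prediction. It need not be symmetric. The margin-rescaling surrogate is

$$S_M(v,y)=\max_{z\in\mathcal Y}\{L(y,z)+v_z-v_y\},\qquad v\in\mathbb R^{\mathcal Y}.\tag{1}$$

A *kernel* on an input space $\mathcal X$ is a positive semidefinite kernel on $\mathcal X\times\mathcal Y$. We write it as a matrix $K(x,x')\in\mathbb R^{\mathcal Y\times\mathcal Y}$, so that its Hilbert space $H_K$ consists of score functions $f\colon\mathcal X\to\mathbb R^{\mathcal Y}$. Given independent examples $(x_1,y_1),\dots,(x_n,y_n)$ from a distribution $P$, the structured SVM [4] returns

$$f_n=\arg\min_{f\in H_K}\ \tfrac12\|f\|^2+C\sum_{i=1}^nS_M(f(x_i),y_i)\tag{2}$$

and predicts $\arg\max_z f_n(x)_z$. The value $C=\infty$ denotes the hard-margin machine.

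Write $q(x)$ for the conditional distribution of the output, and $\ell_q(z)=\sum_yq_yL(y,z)$. The excess risk of $f$, with ties broken in the worst way, is

$$\mathcal E(f)=\mathbb E_X\Big[\max_{z\in\arg\max f(X)}\ell_{q(X)}(z)-\min_z\ell_{q(X)}(z)\Big].\tag{3}$$

**Definition 1.1.** The machine is *Bayes consistent for $P$* if $\mathbb E\,\mathcal E(f_n)\to0$.

The usual test for this property is *Fisher consistency*: for every $q$, each minimiser of $R_q(v)=\sum_yq_yS_M(v,y)$ should have only minimisers of $\ell_q$ in its argmax. Few losses pass. The 0–1 loss on three or more outputs fails [6]. A symmetric loss can pass only if it is a modular metric [3]. Among modular metrics, branching trees, $K_{2,3}$ and the Hamming cube fail [2]. So does $K_{3,3}$, at a fully supported distribution with a single Bayes output [1].

1.2. **The question that is open.** Fisher consistency describes the machine when training drives the expected surrogate risk to its infimum over all score functions, and (2) need not do that. Moreover, as [1, §1.4] points out, a counterexample may concern only one of several minimisers. So the question behind this line of work is undecided: *for which losses can the structured SVM, with its own surrogate and its own decoder, be Bayes consistent?*

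1.3. **Results.** For inputs with a density, the answer is every loss (Theorem 3.1). Given $L$, a finite $C$ and a dimension $d$, we construct smooth universal kernels $K_n$ on $[0,1]^d$ under which (2) is Bayes consistent for every such distribution. The excess risk is $O(n^{-1/(d+2)})$ when the joint densities are Lipschitz.

For $k\ge3$ the proof applies to every convex Lipschitz margin surrogate, whether or not it was designed for $L$. If one independent uniform coordinate is appended to each input, measurable kernels give consistency for every distribution (Corollary 3.3).

For losses of negative type a much simpler kernel is enough: a fixed ultrametric kernel on inputs times the negated, centred loss matrix. On distinct inputs, and for every $C\ge1$, we solve the training problem with offset exactly (Theorem 4.1). The solution is Bayes consistent for every atomless input distribution (Theorem 4.2). Losses with a transitive symmetry group need no offset, so this includes the Crammer–Singer machine [5].

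Section 5 gives three obstructions. The density hypothesis cannot simply be dropped (Proposition 5.1). The usual product kernels cannot handle $K_{3,3}$ (Proposition 5.2). The kernels of Theorem 3.1 cannot in general be replaced by one continuous kernel (Proposition 5.3).

1.4. **What is not claimed.** The counterexamples of [1, 2] stand, and we do not assert that our machines minimise the expected surrogate risk.

Theorem 3.1 is an existence theorem. Its kernels have entries of very different magnitudes, its constants depend on $k$, and we make no claim about numerical stability or efficient inference. It shows that, on inputs with a density, no property of the loss alone can force the structured SVM to be inconsistent.

1.5. **Related work.** The closest result is that of Doğan, Glasmachers and Igel [8]. They show that, for the 0–1 loss, the Weston–Watkins and one-versus-all machines are universally consistent in a particular hyperparameter regime, although their surrogates are not Fisher consistent. The observation that the two notions can differ is theirs. An earlier consistency claim for the Crammer–Singer machine was withdrawn by its author [7].

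Adding a narrow spike to a smooth kernel is the device of Haas, Holzmüller, von Luxburg and Steinwart [9], who use it for least squares. Two further ingredients are needed in §3. The spikes have different output geometries at different inputs, so that the dual variables identify the labels. The rest of the kernel passes information in one direction only, so that it can apply a matrix that is not positive semidefinite.

Equality between SVMs and minimum-norm interpolants has been proved for overparameterised binary and multiclass models [10, 11, 12]. Theorem 4.1 is an equality of this kind for structured losses, valid for every sample with distinct inputs. The resulting predictor has the form of the least-squares rule of Ciliberto, Rosasco and Rudi [13]. A diagonal term in a kernel acts as a Moreau smoothing of the surrogate, and the smoothed multiclass hinge is known to be calibrated for the 0–1 loss [14]. The proof of Theorem 4.2 follows Stone's scheme [16].

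## 2. Preliminaries, and the response to one example

Input spaces are standard Borel. On each we fix nested finite Borel partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$ that separate points, and therefore generate the Borel sets. On $[0,1]^d$ we take the dyadic cubes. The cell of $\mathcal P_j$ containing $x$ is $Q_j(x)$. A continuous kernel on $[0,1]^d$ is *universal* if $H_K$ is uniformly dense in the continuous score functions.

**Definition 2.1.** The *margin* of $v$ at $y$ is $v_y-\max_{z\ne y}v_z$. A *margin surrogate* is a function $S(v,y)\ge0$, convex and Lipschitz in $v$, that tends to $0$ as the margin tends to $+\infty$ and is at least some $c_0>0$ whenever the margin is at most $0$.

Examples are $S_M$, the slack-rescaling surrogate $\max_zL(y,z)(1+v_z-v_y)$, the Weston–Watkins hinge and the log-loss $\log\sum_ze^{v_z-v_y}$.

Fix a margin surrogate $S$ with Lipschitz constant $\Lambda$, and $0<C<\infty$. By the subdifferential sum rule, $f$ solves (2) with $S$ in place of $S_M$ if and only if

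$$f=\sum_iK(\cdot,x_i)\alpha_i\quad\text{for some }\alpha_i\text{ with }-\alpha_i\in C\,\partial S(f(x_i),y_i).\tag{4}$$

In particular $\|\alpha_i\|\le C\Lambda$.

For a positive definite matrix $M$, let $v$ minimise

$$\tfrac12v^\top M^{-1}v+C\,S(v,y).\tag{5}$$

We call $g_M(y)=M^{-1}v$ the *response* of $M$ to $y$. It is the dual vector of a machine trained on one example, and it satisfies $-g_M(y)\in C\,\partial S(Mg_M(y),y)$.

**Lemma 2.2** (stability)**.** *If $-\alpha\in C\,\partial S(M\alpha+s,y)$, then $\|\alpha-g_M(y)\|\le\|s\|/\lambda_{\min}(M)$.*

*Proof.* Put $g=g_M(y)$. Monotonicity of the subdifferential gives $\langle g-\alpha,\,M(\alpha-g)+s\rangle\ge0$. Hence $\lambda_{\min}(M)\|\alpha-g\|^2\le\|\alpha-g\|\,\|s\|$. □

**Lemma 2.3** (responses identify labels)**.** *If $k\ge3$, there are positive definite matrices $M_a$, $a\in\mathcal Y$, for which the $k\times k$ matrix $\Gamma_{ay}=g_{M_a}(y)_a$ is invertible.*

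*Proof.* Put $\beta_a=e_a-\frac1k\mathbf 1$ and $M_a^{-1}=\beta_a\beta_a^\top+\eta I$, with $0<\eta\le1$. Let $V_{ay}$ be the minimum of (5) for $M=M_a$. We show that $\Gamma$ is strictly diagonally dominant for small $\eta$.

Let $y\ne a$ and choose a third output $z$. The vector $t(e_y-e_z)$ is orthogonal to $\beta_a$ and has margin $t$ at $y$. Thus

$$V_{ay}\le\eta t^2+C\,S(t(e_y-e_z),y)\qquad\text{for all }t>0,$$

so $V_{ay}\to0$ as $\eta\to0$. Since $\|M_a^{-1}\|\le2$, we have $\|g_{M_a}(y)\|^2\le4V_{ay}$. Hence $\Gamma_{ay}\to0$.

Now let $y=a$. For any $v$ put $s=\langle\beta_a,v\rangle$. The projection of $v$ onto $\beta_a^\perp$ is within $2|s|$ of $v$. Its $a$-th coordinate equals its mean, so its margin at $a$ is at most $0$. Therefore

$$V_{aa}\ge c_1:=\min_{s\in\mathbb R}\big\{\tfrac12s^2+C(c_0-2\Lambda|s|)_+\big\}>0.$$

Fix $t>0$ with $C\,S(te_a,a)\le c_1/2$. If $v$ is the minimiser and $g=M_a^{-1}v$, the subgradient inequality gives

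$$C\,S(te_a,a)\ge C\,S(v,a)+\langle g,v\rangle-tg_a\ge V_{aa}-tg_a.$$

So $\Gamma_{aa}\ge c_1/(2t)$ for every $\eta$. □

## 3. A change of kernel suffices

**Theorem 3.1** (every loss)**.** *Let $L$ be a loss, $0<C<\infty$ and $d\ge1$. Let $S=S_M$, or let $k\ge3$ and let $S$ be any margin surrogate. There are smooth universal kernels $K_1,K_2,\dots$ on $[0,1]^d$, depending only on $L,S,C,d$, with the following property. The machine (2), trained with surrogate $S$ and kernel $K_n$ on $n$ examples, is Bayes consistent for every distribution whose input marginal has a Lebesgue density. If the joint densities are Lipschitz on $[0,1]^d$, then*

$$\mathbb E\,\mathcal E(f_n)=O\big(n^{-1/(d+2)}\big).$$

3.1. **The kernels.** Assume for now that $k\ge3$. Take $M_a$ and $\Gamma$ from Lemma 2.3 and put

$$T=-L^\top\Gamma^{-1}.$$

Fix the following smooth functions on $\mathbb R^d$.

- A function $\chi$ that is positive on $(0,1)^d$ and zero elsewhere.
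- Functions $\chi_a\ge0$, $a\in\mathcal Y$, of integral $1$, with disjoint compact supports in $(0,1)^d$. Put $D(u)=\operatorname{diag}(\chi_a(u))$. Then $D/\chi$ is bounded on $(0,1)^d$.
- A positive definite matrix function $M(u)$, equal to $M_a$ on the support of $\chi_a$ and to $I$ near the boundary of the unit cube.
- A positive definite function $\kappa$ with $\kappa(0)=1$, supported in the unit ball. The normalised autocorrelation of a bump function will do.

Let $m\ge1$ be an integer and $0<\varepsilon\le1$. Cut $[0,1]^d$ into $m^d$ equal cubes. For a cube $Q$, let $l(Q)\in\{1,\dots,m\}$ be its position along the first axis. Let $Q^-$ and $Q^+$ be its predecessor and successor along that axis. Terms involving a cube that does not exist are omitted. Write $u(x)=mx\bmod1$ for the position of $x$ within its cube.

For a family $w=(w_Q)_Q$ of vectors in $\mathbb R^{\mathcal Y}$, define a linear map $\Phi(x)$ by

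$$\Phi(x)w=\varepsilon^{l(Q)}\big(D(u(x))\,w_Q+\chi(u(x))\,Tw_{Q^-}\big),\qquad x\in Q.\tag{6}$$

The kernel is

$$K^{m,\varepsilon}(x,x')=\kappa\Big(\frac{x-x'}{\varepsilon}\Big)M(u(x))^{1/2}M(u(x'))^{1/2}+\Phi(x)\Phi(x')^\top.\tag{7}$$

Both terms are smooth and positive semidefinite. The Fourier transform of $\kappa$ is analytic and nonnegative, hence positive almost everywhere. So no nonzero signed measure on the cube annihilates the Hilbert space of $\kappa((x-x')/\varepsilon)$, and that space is dense in the continuous functions. As $M(u)$ is invertible, (7) is universal.

The first term makes almost every example behave as if it were alone. The vector $w_Q$ then collects the responses in $Q$, which amount to $\Gamma$ applied to the local label distribution. The powers of $\varepsilon$ make each cube take its scores from its predecessor through $T$, with negligible influence in the reverse direction.

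3.2. **The risk bound.** Let $p(x)=(p_y(x))_y$ be the vector of joint densities, extended by zero outside the cube. Put

$$\omega(t)=\sup_{\|s\|_\infty\le t}\int\|p(x+s)-p(x)\|_1\,dx,\qquad\tau=\Pr\Big(\min_{i\le n}\|X-x_i\|\le\varepsilon\Big),$$

where $X$ is an independent test input. In the rest of this section, $c$ and the constants in $O(\cdot)$ depend only on $L,S,C,d$ and the functions fixed above, unless a density is specified.

**Proposition 3.2.** *If $\varepsilon\le n^{-2}$, the machine with kernel (7) satisfies*

$$\mathbb E\,\mathcal E(f_n)\le c\Big(\omega(2/m)+\sqrt{m^d/n}+\tau\Big).$$

*Proof.* We may assume $m^d\le n$. Take $\alpha_i$ from (4), and put $u_i=u(x_i)$ and $w=\sum_i\Phi(x_i)^\top\alpha_i$. The second term of (7) contributes $\Phi(x)w$ to $f_n(x)$.

*The dual vectors.* Call $x_i$ *isolated* if no other training input is within distance $\varepsilon$. Let $N_Q$ count the non-isolated training inputs in $Q$, so that $\sum_Q\mathbb EN_Q\le n\tau$. Since $\|\Phi(x)\|=O(\varepsilon)$, an isolated input has

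$$f_n(x_i)=M(u_i)\alpha_i+O(n\varepsilon^2).$$

By Lemma 2.2, $\alpha_i=g_{M(u_i)}(y_i)+O(n\varepsilon^2)$. Also $D(u)g_{M(u)}(y)=D(u)\Gamma e_y$, because $M(u)=M_a$ wherever $\chi_a(u)\ne0$.

*The parameters.* Put $\tilde w_Q=\varepsilon^{-l(Q)}w_Q$ and $Z_Q=\sum_{x_i\in Q}D(u_i)\Gamma e_{y_i}$. By (6) and the previous step,

$$\tilde w_Q=\sum_{x_i\in Q}D(u_i)\alpha_i+\varepsilon\sum_{x_i\in Q^+}\chi(u_i)T^\top\alpha_i=Z_Q+O(N_Q+1).$$

In particular $\tilde w_Q=O(n)$.

*The scores.* Let $\Omega$ be the union of the interiors of the cubes with $l(Q)\ge2$. For $x\in\Omega\cap Q$ and $u=u(x)$, define

$$F(x)=\frac{m^d}{n}\cdot\frac{\Phi(x)w}{\varepsilon^{2l(Q)-1}\chi(u)}=\frac{m^d}{n}\Big(T\tilde w_{Q^-}+\varepsilon\frac{D(u)}{\chi(u)}\tilde w_Q\Big)=\frac{m^d}{n}\Big(TZ_{Q^-}+O(N_{Q^-}+1)\Big).$$

We compare $F(x)$ with $T\Gamma p(x)=-L^\top p(x)$. Since $m^d\int_{Q^-}D(u(x'))\,dx'=I$,

$$\frac{m^d}{n}\mathbb EZ_{Q^-}-\Gamma p(x)=m^d\int_{Q^-}D(u(x'))\,\Gamma\big(p(x')-p(x)\big)\,dx'.$$

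Here $\|x'-x\|_\infty\le2/m$, so the norm of this difference has integral at most $c\,\omega(2/m)$ over $\Omega$. Next, $Z_Q$ is a sum of independent bounded vectors, so $\mathbb E\|Z_Q-\mathbb EZ_Q\|\le c\sqrt{n\Pr(X\in Q)}$. Summing over cubes and applying Cauchy–Schwarz gives

$$\mathbb E\int_\Omega\|F(x)+L^\top p(x)\|\,dx\le c\Big(\omega(2/m)+\sqrt{m^d/n}+\tau+m^d/n\Big).\tag{8}$$

*The risk.* With respect to Lebesgue measure, predicting $z$ at $x$ contributes $(L^\top p(x))_z-\min_{z'}(L^\top p(x))_{z'}$ to (3). If $x\in\Omega$ is farther than $\varepsilon$ from all training inputs, then $f_n(x)=\Phi(x)w$ is a positive multiple of $F(x)$. Every maximiser then contributes at most $2\|F(x)+L^\top p(x)\|$.

The other test inputs lie near a training input or in the first layer of cubes. The first event has probability $\tau$. The second has probability at most $\omega(1/m)$, by translation along the first axis. On both, the excess loss is at most $\max L$. Together with (8) this proves the bound. □

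*Proof of Theorem 3.1.* For $k\ge3$ take $K_n=K^{m,\varepsilon}$ with $m=\lceil n^{1/(d+2)}\rceil$ and $\varepsilon=n^{-2}$. Translation is continuous in $L^1$, so $\omega(2/m)\to0$. By Lebesgue's differentiation theorem, the ball of radius $\varepsilon$ about almost every $x$ has probability $o(1/n)$. Dominated convergence then gives $\tau\to0$. For a given Lipschitz $p$ we have $\omega(t)=O(t)$ and $\tau=O(1/n)$, which gives the rate.

For $k=2$ and $S=S_M$, take both $M_a$ equal to $\lambda I$ with $\lambda\ge\max L/(2C)$. If $z$ is the output other than $y$, then

$$\Gamma e_y=g_{\lambda I}(y)=\frac{L(y,z)}{2\lambda}(e_y-e_z).$$

With $T=\lambda I$, the vector $T\Gamma p$ differs from $-L^\top p$ by a multiple of $\mathbf 1$. This changes no difference of coordinates, so the same proof applies. □

**Corollary 3.3** (all distributions, with one random coordinate)**.** *Let $L,S,C$ be as in Theorem 3.1 and let $\mathcal X$ be standard Borel. Append to each training and test input an independent uniform coordinate $t\in[0,1]$. There are bounded measurable kernels $K_n$ on $\mathcal X\times[0,1]$ under which the machine is Bayes consistent for every distribution on $\mathcal X\times\mathcal Y$.*

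*Proof.* Take $d=1$, $m=\lceil n^{1/3}\rceil$ and $\varepsilon=n^{-2}$. Let $j\to\infty$ slowly enough that $|\mathcal P_j|\le n^{1/3}$, and use the kernel

$$\mathbf 1[Q_j(x)=Q_j(x')]\,K^{m,\varepsilon}(t,t').$$

Training splits into separate problems for the cells $Q\in\mathcal P_j$. In $Q$, the $n_Q$ examples have a uniform coordinate $t$ and an independent label with law $q_Q=\mathbb E[q(X)\mid X\in Q]$. By Proposition 3.2, the expected excess risk relative to $q_Q$, given $n_Q$, is at most $c\big(1/m+\sqrt{m/(n_Q+1)}\big)$.

Now $\mathbb E[1/(n_Q+1)]\le1/(n\Pr(X\in Q))$. Averaging over cells therefore gives at most $c\big(1/m+\sqrt{m|\mathcal P_j|/n}\big)$, which tends to $0$. Replacing $q_Q$ by $q(X)$ costs at most $\max L\cdot\mathbb E\|q(X)-q_{Q_j(X)}\|_1$, which tends to $0$ by martingale convergence. □

## 4. Losses of negative type: one kernel and an exact solution

From here on the surrogate is $S_M$. A symmetric loss has *negative type* if $\xi^\top L\xi\le0$ whenever $\sum_y\xi_y=0$. All Euclidean distances and their squares have this property. So do all $\ell_1$-metrics, including the 0–1, Hamming, Kendall and tree distances. The metric of $K_{3,3}$ does not: the vector equal to $1$ on one part and $-1$ on the other gives $\xi^\top L\xi=6$.

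For $L$ of negative type put $\Psi=-JLJ$, where $J=I-\frac1k\mathbf 1\mathbf 1^\top$. Then $\Psi$ is positive semidefinite and

$$\Psi\xi\equiv-L\xi\qquad\text{whenever }\textstyle\sum_y\xi_y=0,\tag{9}$$

where $\equiv$ means equality up to a multiple of $\mathbf 1$. For $\rho\in\{0,1\}$ define

$$U_\rho(x,x')=\sum_{j\ge0}\frac{\mathbf 1[Q_j(x)=Q_j(x')]}{(j+1)(j+2)}+\rho\,\mathbf 1[x=x'],\qquad K(x,x')=U_\rho(x,x')\,\Psi.\tag{10}$$

The machine *with offset* uses scores $f(x)+b$, with $b\in\mathbb R^{\mathcal Y}$ unpenalised. Outputs absent from the sample receive the largest optimal offsets relative to the observed outputs.

Call $L$ *balanced* if $\ell_\pi$ is constant for some distribution $\pi$. A loss with a transitive symmetry group is balanced, with $\pi$ uniform. For the 0–1 loss $\Psi=J$, and (2) is the Crammer–Singer machine with input kernel $U_\rho$.

We use the following theorem of Martínez, Michon and San Martín [15]. *Let $U$ be a symmetric matrix with positive entries, such that $U_{ij}\ge\min(U_{it},U_{tj})$ for all $i,j,t$ and $U_{ii}>U_{ij}$ for $i\ne j$. Then $U$ is invertible, and $U^{-1}$ has nonpositive off-diagonal entries and positive row sums.*

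The Gram matrix $U$ of $U_\rho$ on distinct points satisfies these hypotheses. Write

$$A=U^{-1},\qquad c_{ij}=-A_{ij}\ge0\ \ (i\ne j),\qquad s_i=\sum_jA_{ij}>0,$$

so that $A_{ii}=s_i+\sum_{j\ne i}c_{ij}$. Define weights $W_j(x)=\sum_iU_\rho(x,x_i)A_{ij}$.

**Theorem 4.1** (exact solution)**.** *Let $L$ have negative type, use the kernel (10), and suppose the training inputs are distinct. Let $C\ge\max_iA_{ii}$; this holds if $C=\infty$, and also if $\rho=1$ and $C\ge1$. Consider either*

(a) *the machine with offset, putting $\pi=\sum_is_ie_{y_i}/\sum_is_i$; or*

(b) *the machine without offset, where $L$ is balanced by $\pi$.*

*Up to a multiple of $\mathbf 1$, the trained score vector at $x$ is $-L\hat q(x)$, where*

$$\hat q(x)=\pi+\sum_jW_j(x)(e_{y_j}-\pi).$$

*The machine therefore predicts the minimisers of $\ell_{\hat q(x)}$.*

*Proof.* If $\rho=1$ then $U\succeq I$, so $A_{ii}\le1$. Put $b=-L\pi$ and $f=\sum_iK(\cdot,x_i)\alpha_i$, where

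$$\alpha_i=\sum_jA_{ij}(e_{y_j}-\pi)=\sum_{j\ne i}c_{ij}(e_{y_i}-e_{y_j})+s_i(e_{y_i}-\pi).\tag{11}$$

By (9), $f(x)+b\equiv-L\hat q(x)$.

At a training input $\hat q(x_i)=e_{y_i}$, so all $k$ terms in the maximum (1) equal zero. The subdifferential there is the convex hull of the vectors $e_z-e_{y_i}$, $z\in\mathcal Y$, one of which is $0$. The coefficients on the right of (11) are nonnegative and sum to $A_{ii}$. Hence $-\alpha_i\in C\,\partial S_M(f(x_i)+b,y_i)$ for every finite $C\ge A_{ii}$.

In case (b), $b\equiv0$, and (4) shows that $f$ is the solution. In case (a), optimality in $b$ also requires $\sum_i\alpha_i=0$. This says that the multipliers form a self-coupling, up to scale, as in the certificates of [1, 2]. It holds because $c_{ij}=c_{ji}$ and $\sum_is_i(e_{y_i}-\pi)=0$. In both cases the training loss is zero, so the solution also solves the hard-margin problem.

Finally, $f$ is unique by strict convexity. Any other optimal offset $b+\delta$ must have zero training loss, which means $\delta_{y_i}=\max_z\delta_z$ for every $i$. Our convention therefore selects $\delta\equiv0$. □

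**Theorem 4.2** (consistency with one kernel)**.** *Let $L$ have negative type and use the kernel (10), with offset or, if $L$ is balanced, without. Let $\mu$ be the input marginal. The machine is Bayes consistent in each of the following cases.*

(i) *$\rho=1$, $1\le C\le\infty$, and $\mu$ has no atoms.*

(ii) *$\rho=0$, $C=\infty$, and $-j^{-1}\log\mu(Q_j(X))$ converges in probability to a constant $\delta\in(0,\infty)$.*

By Lebesgue's differentiation theorem, (ii) covers every density on $[0,1]^d$. Neither case restricts the conditional distributions $q(x)$.

*Proof.* In both cases $\mu$ has no atoms. Let $X_0$ be the test input and $X_1,\dots,X_n$ the training inputs. In this proof $U,A,c_{ij},s_i$ refer to all $n+1$ points. Block inversion gives

$$W_j:=W_j(X_0)=c_{0j}/A_{00},$$

so $W_j\ge0$ and $\sum_jW_j\le1$.

*Two scales.* Put $r_j=\rho+1/(j+1)$ and $r_\infty=\rho$, and let $\mathcal P_\infty$ consist of singletons. There are $l<h\le\infty$, depending on $n$, such that

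$$r_l/r_h\to1,\qquad n\mu(Q_l(X_0))\to\infty,\qquad n\mu(Q_h(X_0))\to0,\tag{12}$$

the last two in probability. In case (i), take $h=\infty$ and let $l\to\infty$ with $|\mathcal P_l|=o(n)$. In case (ii), take $l$ and $h$ nearest to $(1-\eta_n)\delta^{-1}\log n$ and $(1+\eta_n)\delta^{-1}\log n$, with $\eta_n\to0$ slowly enough.

Let $\mathcal N$ be the set of indices whose point shares its cell of $\mathcal P_h$ with another point. By (12), $\Pr(0\in\mathcal N)\to0$. For $u\in\mathbb R^{n+1}$,

$$u^\top Uu=\sum_{j\ge0}\frac1{(j+1)(j+2)}\sum_{Q\in\mathcal P_j}\Big(\sum_{X_i\in Q}u_i\Big)^2+\rho\|u\|^2.\tag{13}$$

Consequently $u^\top Uu\ge r_h\|u\|^2$ whenever $u$ does not change sign within any cell of $\mathcal P_h$.

We apply this inequality twice. For $u=Ae_i$ with $i\notin\mathcal N$ it gives

$$r_hA_{ii}\le1,\qquad\sum_{j\ne i}\Big(\frac{c_{ij}}{A_{ii}}\Big)^2\le\frac1{r_hA_{ii}}-1.\tag{14}$$

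For $u=A\mathbf 1_{\mathcal N}$ and $j\in\mathcal N$ we have $u_j=s_j+\sum_{i\notin\mathcal N}c_{ij}\ge0$. Thus $\sum_{j\in\mathcal N}u_j=u^\top Uu\ge r_h\sum_{j\in\mathcal N}u_j^2$, and Cauchy–Schwarz gives

$$\sum_{i\notin\mathcal N}\sum_{j\in\mathcal N}c_{ij}\le|\mathcal N|/r_h.\tag{15}$$

*The weights are spread out.* Let $N$ count the indices $i\ge1$ outside $\mathcal N$ with $X_i\in Q_l(X_0)$. The total number of points in that cell tends to infinity in probability. By exchangeability, the expected fraction of them indexed by $\mathcal N$ equals $\Pr(0\in\mathcal N)$. So $N\to\infty$ in probability.

Suppose $0\notin\mathcal N$ and $N\ge1$. Let $u$ be $1$ at index $0$, $-1/N$ at those $N$ indices, and zero elsewhere. In (13), the sum over cells is $0$ for $j\le l$, at most $2$ for $l<j<h$, and $1+1/N$ for $j\ge h$. Hence

$$\frac1{A_{00}}=\min_{u_0=1}u^\top Uu\le2(r_l-r_h)+r_h(1+1/N).$$

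By (12) and (14), $r_hA_{00}\to1$ in probability, and

$$\mathbb E\sum_jW_j^2\to0.\tag{16}$$

*Small sets get little weight.* Call $i$ *regular* if $i\notin\mathcal N$ and $r_hA_{ii}\ge\frac12$. Index $0$ is regular with probability tending to $1$. For measurable $\phi\colon\mathcal X\to[0,1]$, the symmetry of $c_{ij}$ with (14) and (15) gives

$$\sum_{i\text{ regular}}\ \sum_{j\ne i}\frac{c_{ij}}{A_{ii}}\phi(X_j)\le2r_h\Big(\sum_{j\notin\mathcal N}A_{jj}\phi(X_j)+\frac{|\mathcal N|}{r_h}\Big)\le2\sum_j\phi(X_j)+2|\mathcal N|.$$

Taking expectations and using exchangeability,

$$\mathbb E\sum_jW_j\phi(X_j)\le2\,\mathbb E\phi(X_0)+o(1).\tag{17}$$

*Step functions are reproduced.* Let $g\colon\mathcal X\to[0,1]$ be constant on the cells of some $\mathcal P_j$. It lies in the Hilbert space of $U_\rho$. With $g_i=g(X_i)$, the squared norm of its minimum-norm interpolant is

$$\sum_{i,j}g_iA_{ij}g_j=\sum_{i<j}c_{ij}(g_i-g_j)^2+\sum_is_ig_i^2\le\|g\|^2.$$

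Since $A_{ii}\ge1/U_{ii}\ge\frac12$, Jensen's inequality gives

$$\Big(g_i-\sum_{j\ne i}\frac{c_{ij}}{A_{ii}}g_j\Big)^2\le2\Big(\sum_{j\ne i}c_{ij}(g_i-g_j)^2+s_ig_i^2\Big).$$

Summing over $i$ and using exchangeability,

$$\mathbb E\Big(g(X_0)-\sum_jW_jg(X_j)\Big)^2\le\frac{4\|g\|^2}{n+1}.\tag{18}$$

*Conclusion.* Fix an output $y$. Given the inputs, $\sum_jW_j\mathbf 1[y_j=y]$ has mean $\sum_jW_jq_y(X_j)$ and variance at most $\sum_jW_j^2$. By (16), (18), and (17) with $\phi=|q_y-g|$,

$$\limsup_n\ \mathbb E\Big|\sum_jW_j\mathbf 1[y_j=y]-q_y(X_0)\Big|\le3\,\mathbb E|q_y(X_0)-g(X_0)|.$$

Step functions are dense in $L^1(\mu)$, so the left side is zero. Summing over $y$ shows that $1-\sum_jW_j$, the weight of $\pi$ in $\hat q$, tends to zero in mean. Hence $\mathbb E\|\hat q(X_0)-q(X_0)\|_1\to0$. By Theorem 4.1, the expected excess risk is at most $\max L$ times this quantity. □

## 5. Three obstructions

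In this section the machine is (2), without offset and with $C<\infty$. The graph $K_{3,3}$ has parts $\mathcal A=\{a_1,a_2,a_3\}$ and $\mathcal B=\{b_1,b_2,b_3\}$. Distinct outputs are at distance $2$ within a part and $1$ across.

**Proposition 5.1** (a point mass defeats every kernel)**.** *On $K_{3,3}$, let $X$ be constant and let $q=(3,2,2,2,2,2)/13$, whose only Bayes output is $a_1$. With probability tending to $1$, $f_n=0$ for every kernel and every $C$.*

*Proof.* The values of $13\,\ell_q$ are $14,16,16,15,15,15$. With probability tending to $1$, the empirical distribution $\hat q$ gives each output less than half the mass of its part.

We then use the circle construction of [1, Theorem 5.2]. Represent the masses in each part by consecutive arcs filling a circle, and couple opposite points. This gives a matrix $\Pi\ge0$ with both marginals $\hat q$, supported on pairs at distance $2$. For every $v$,

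$$R_{\hat q}(v)\ge\sum_{y,z}\Pi_{yz}\big(L(y,z)+v_z-v_y\big)=2=R_{\hat q}(0).$$

So $f=0$ minimises both terms of (2). □

The same holds for all six images of $q$ under isometries, so no fixed tie-breaking rule helps.

**Proposition 5.2** (the usual product kernels fail)**.** *On $K_{3,3}$, let $K(x,x')=\sigma(x,x')M$. Here $\sigma$ is a scalar kernel with nonnegative values, and $M$ is positive semidefinite with $M_{yz}$ depending only on $L(y,z)$. Let the output be uniform on $\mathcal A$ and independent of the input. Then $\mathcal E(f_n)=\frac13$ for every input distribution, every $n$ and every $C$.*

*Proof.* Here $\ell_q=\frac43$ on $\mathcal A$ and $\ell_q=1$ on $\mathcal B$. The training problem is invariant under permutations of $\mathcal B$. By uniqueness, $f_n(x)$ is constant on $\mathcal B$.

The vector $\xi=\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}$ is an eigenvector of $M$, with eigenvalue $\lambda\ge0$. By (4), each $\alpha_i$ is a nonnegative combination of vectors $e_{y_i}-e_z$ with $y_i\in\mathcal A$. Therefore

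$$\langle\xi,f_n(x)\rangle=\lambda\sum_i\sigma(x,x_i)\langle\xi,\alpha_i\rangle\ge0.$$

The mean score on $\mathcal A$ is thus at least the common score on $\mathcal B$. Either all six scores tie, or every maximiser lies in $\mathcal A$. □

This covers Gaussian and Laplace input kernels at every bandwidth, and also $U_\rho$.

**Proposition 5.3** (one continuous kernel is not enough at fixed $C$)**.** *Let $\mathcal Y=\{1,2,3\}$ carry the metric $L(1,2)=L(1,3)=2$, $L(2,3)=3$. For every continuous kernel on $[0,1]^d$ and every fixed $C<\infty$, the machine is not Bayes consistent for some distribution with Lipschitz joint densities.*

*Proof.* Write $\operatorname{osc}v=\max v-\min v$. Put $q=(1,4,4)/9$ and $v^*=-(\frac12,\frac32,\frac32)$. Then $\ell_q=(16,14,14)/9$.

With $u=v-v^*$, we have $S_M(v,y)\ge S_M(v^*,y)+\max_{z\ne y}u_z-u_y$. Order the outputs so that $u_i\ge u_j\ge u_t$. Averaging against $q$ gives

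$$R_q(v)-R_q(v^*)\ge(1-2q_i)(u_i-u_j)+q_t(u_j-u_t)\ge\tfrac19\operatorname{osc}(v-v^*).\tag{19}$$

If $\operatorname{osc}(v-v^*)<1$, the only maximiser of $v$ is the non-Bayes output $1$.

Suppose first that evaluation $H_K\to\mathbb R^3/\mathbb R\mathbf 1$ is surjective at no input. At each input the scores then lie on a line modulo constants, so at most two outputs can be unique maximisers. Hence, on some set of positive measure, a fixed output $z$ is never the unique maximiser. The machine fails for uniform inputs with constant output $z$.

Otherwise choose $x_0$ and $f^*\in H_K$ with $f^*(x_0)\equiv v^*$. Given $\delta>0$, continuity of $K$ provides a neighbourhood of $x_0$ on which

$$\|f(x)-f(x_0)\|\le\delta\|f\|\qquad\text{for all }f\in H_K.$$

Let $X$ have a Lipschitz density supported there, and let the output be independent of $X$ with law $q$. Write $R$ and $\hat R$ for the expected and empirical surrogate risks. Constants $c$ below do not depend on $\delta$ or $n$.

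Comparison with $f=0$ gives $\|f_n\|^2\le6Cn$ and $\hat R(f_n)\le3$. Also $S_M(v,y)\ge\max v-v_y$. So whenever each output has empirical frequency at least $\frac1{10}$,

$$\hat R(f_n)\ge\tfrac1{10}\operatorname{osc}f_n(x_0)-2\delta\|f_n\|.$$

With probability tending to $1$, $f_n$ therefore lies in

$$\mathcal F=\big\{f:\ \|f\|^2\le6Cn,\ \ \operatorname{osc}f(x_0)\le c(1+\delta\sqrt n)\big\}.$$

For $f\in\mathcal F$, each difference $f(x)_z-f(x)_y$ is a sum of two terms. One is constant in $x$ and of size at most $c(1+\delta\sqrt n)$. The other is a linear functional of $f$ of norm at most $2\delta$. These differences thus have Rademacher averages at most $c(\delta+n^{-1/2})$. The surrogate is a Lipschitz function of them, so symmetrisation and the contraction inequality [17] give

$$\mathbb E\sup_{\mathcal F}|R-\hat R|\le c(\delta+n^{-1/2}).$$

Finally, $\hat R(f_n)\le\hat R(f^*)+\|f^*\|^2/(2Cn)$ and $R(f^*)\le R_q(v^*)+2\delta\|f^*\|$. For large $n$, Markov's inequality therefore gives $R(f_n)\le R_q(v^*)+c\delta$ with probability at least $\frac12$. Choose $\delta$ with $9c\delta\le\frac12$. On that event, (19) shows that $f_n$ predicts output $1$ on at least half of the input mass. Hence $\liminf\mathbb E\,\mathcal E(f_n)\ge\frac1{18}$. □

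This metric has negative type and is balanced by $(1,2,2)/5$. So the discontinuity of the kernel in Theorem 4.2 (i) cannot be avoided either.

## 6. What remains

6.1. **One kernel for every loss.** Proposition 5.3 assumes a fixed finite $C$. We do not know whether a single kernel, with a growing $C$ or a hard margin, can replace the sequence in Theorem 3.1 for every loss.

6.2. **Singular inputs.** For losses of negative type, Theorem 4.2 covers all atomless input distributions without randomisation. We do not know whether any deterministic sequence of kernels does so for $K_{3,3}$.

## 7. Verification

All proofs are on the page. None is machine-checked, and none depends on a computation. Beyond textbook analysis and probability, two published results are used.

The first is the ultrametric inverse theorem [15], stated in §4. The second, used only in Proposition 5.3, is the vector contraction inequality [17]. For $\Lambda$-Lipschitz functions $h_i$ on a Euclidean space and independent uniform signs $\epsilon_i,\epsilon_{ij}$, it states that

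$$\mathbb E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f(x_i)_j.$$

Theorem 3.1 uses neither.
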